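# Entropic and Sinkhorn Barycenters Generically Have Finitely Many Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study barycenters of $m$ reference measures on a cube in $\mathbb R^d$, for the entropy-regularized Wasserstein-2 cost and for the Sinkhorn divergence. At any fixed regularization, we prove that for a weakly open and dense set of references the barycenter is unique and has finitely many atoms, whose positions and weights depend smoothly on the references. This set includes smooth positive densities. For the entropic cost the result holds for every $m$. For the Sinkhorn divergence it holds when $m>d$, and for every $m$ when the references range over a larger cube than the barycenter. As a consequence, the curse of dimensionality is exceptional for synthesis. Given $n$ samples from each of a generic family of references, the empirical barycenter has the correct number of atoms with exponentially high probability and satisfies a central limit theorem. It converges at rate $n^{-1/2}$ in Wasserstein-1 and $n^{-1/4}$ in Wasserstein-2, and these rates are optimal when there are at least two atoms. The main tool is a Phragmén–Lindelöf argument on a complexification of the support.

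## 1 INTRODUCTION

When data are modeled as probability measures, barycenters are the basic way to synthesize a new measure from a set of references. Wasserstein-2 barycenters (Agueh and Carlier, 2011) are expensive to compute and hard to estimate. In practice they are often replaced by barycenters for the entropy-regularized cost (Cuturi and Doucet, 2014) or for the Sinkhorn divergence (Luise et al., 2019; Janati et al., 2020).

Mallery, Murphy and Aeron (2025) showed that the optimal *value* of these problems can be estimated at a dimension-free rate. They then asked whether the barycenter *itself* can be estimated at rate $n^{-1/2}$ in the Wasserstein-2 distance. They observed that the Sinkhorn barycenter of a single reference is that reference, so that its empirical version can converge as slowly as $n^{-1/d}$. They left the entropic case open.

One might expect slow convergence to be the rule, because unregularized barycenters of bounded densities have densities. We show that the opposite holds. For generic references, the regularized problem has a solution described by finitely many parameters, and estimating it is a regular parametric problem.

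Sections 1.1–1.3 give notation, contributions and related work. Section 2 contains the structure theorem, and Section 3 its statistical consequences. All proofs are in the Appendix.

### 1.1 Notation and Background

**Notation:** Fix cubes $\Omega=[-R,R]^d\subseteq\Omega'=[-R',R']^d$ with $R>0$. References belong to $\mathcal P(\Omega')$, and barycenters are sought in $\mathcal P(\Omega)$. The main case is $\Omega=\Omega'$. We write $\mathcal M_+$ for nonzero finite positive measures. Spaces of measures carry the weak topology, and $W_r$ is the Wasserstein-$r$ distance. For $z,y\in\mathbb C^d$ we put $z\cdot y=\sum_iz_iy_i$. The Laplace transform of a compactly supported measure is the entire function
$$L\gamma(z)=\int e^{z\cdot y}\,d\gamma(y).$$

For $\epsilon>0$, let
$$OT_2^\epsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int\tfrac12|x-y|^2\,d\pi+\epsilon KL(\pi\|\mu\otimes\nu),$$
$$\mathcal S_2^\epsilon(\mu,\nu)=OT_2^\epsilon(\mu,\nu)-\tfrac12OT_2^\epsilon(\mu,\mu)-\tfrac12OT_2^\epsilon(\nu,\nu).$$
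The entropic potentials $(f,g)=(f_{\mu\to\nu},g_{\mu\to\nu})$ are the smooth functions on $\mathbb R^d$ that solve
$$e^{-f(x)/\epsilon}=\int e^{(g(y)-\frac12|x-y|^2)/\epsilon}d\nu(y),\qquad e^{-g(y)/\epsilon}=\int e^{(f(x)-\frac12|x-y|^2)/\epsilon}d\mu(x).\tag{1}$$

Fix positive weights $\lambda_1,\dots,\lambda_m$ with sum one. For $\mathcal V=(\nu_1,\dots,\nu_m)$, the entropic and Sinkhorn barycenter functionals are
$$F^\epsilon_{\lambda,\mathcal V}(\mu)=\sum_j\lambda_jOT_2^\epsilon(\mu,\nu_j),\qquad S^\epsilon_{\lambda,\mathcal V}(\mu)=\sum_j\lambda_j\mathcal S_2^\epsilon(\mu,\nu_j).$$
We write $\mathcal F_{\mathcal V}$ for either one. A *barycenter* is a minimizer of $\mathcal F_{\mathcal V}$ over $\mathcal P(\Omega)$. Up to additive constants, the derivatives (first variations) are
$$\delta F^\epsilon_{\lambda,\mathcal V}(\mu)=\sum_j\lambda_jf_{\mu\to\nu_j},\qquad \delta S^\epsilon_{\lambda,\mathcal V}(\mu)=\sum_j\lambda_jf_{\mu\to\nu_j}-f_{\mu\to\mu}.\tag{2}$$

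### 1.2 Main Contributions

#### 1.2.1 Generic Finite Support

Theorem 2.3 gives an open dense set of references whose barycenter has finitely many nondegenerate atoms. The Sinkhorn case is the difficult one. Its optimality condition contains the potential of the unknown barycenter, and analyticity alone does not exclude curves or surfaces in the support. Proposition 2.5 excludes them.

#### 1.2.2 Stability and Sample Complexity for Synthesis

Theorem 3.1 shows that on this set the barycenter is a smooth function of the references, and is locally Lipschitz in $W_1$. Theorem 3.2 gives a central limit theorem and the exact convergence rate in every $W_r$. This answers the question of Mallery et al. (2025) for generic references. The rate in $W_2$ is dimension-free, but it is $n^{-1/4}$ unless the barycenter is a point mass.

### 1.3 Related Work

Luise et al. (2019), Mallery et al. (2025) and Portales et al. (2025) bound the excess objective value of empirical barycenters. These bounds give no Wasserstein rate for the minimizer. Chizat (2023) obtains a dimension-free rate for a different barycenter, with an additional entropy penalty, and notes that little is known about the stability or regularity of Sinkhorn barycenters. For unregularized barycenters, the general rates of Carlier et al. (2024) deteriorate with $d$.

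Proving discreteness of an optimal measure through analyticity is a classical idea in one dimension (Smith, 1971; Rose, 1994). In higher dimensions it gives a Lebesgue-null support; see Eisen (2021).

For $m=1$, the entropic barycenter of an empirical measure is the nonparametric maximum likelihood estimator for Gaussian mixtures (Rigollet and Weed, 2018). Generic uniqueness and nondegeneracy results for finite data sets in that problem are due to Polyanskiy and Sellke (2025), Wang (2026), and Gupta and Mukherjee (2026). These are the closest precedents for our structure theorem. Finite support in that problem can also be proved with Ax's theorem; see Améndola and Rodriguez (2026), who extend an argument of Wang. That method needs finite exponential sums, which are not available for the self-potential in (2).

Our nondegeneracy condition follows the dual certificates of Duval and Peyré (2015). Phragmén–Lindelöf estimates on varieties go back to Hörmander (1973). Once finite support is established, the limit theorem follows the usual pattern for M-estimators, as in Pollard (1982).

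## 2 STRUCTURE OF GENERIC BARYCENTERS

Call the $i$th coordinate of $x\in\Omega$ *free* if it lies in $(-R,R)$. The *open face* of $x$ is obtained by varying its free coordinates in $(-R,R)$.

**Definition 2.1.** A minimizer $x$ of $\varphi\in C^2(\Omega)$ is *nondegenerate* if the Hessian of $\varphi$ in the free coordinates of $x$ is positive definite, and the inward derivative in every other coordinate is positive.

**Definition 2.2.** A family $\mathcal V$ is *regular* if it has a barycenter $\mu=\sum_{k=1}^Np_k\delta_{x_k}$, with distinct $x_k$ and positive $p_k$, such that:

* **(R1)** The minimizers of $\delta\mathcal F_{\mathcal V}(\mu)$ on $\Omega$ are exactly $x_1,\dots,x_N$, and all are nondegenerate.
* **(R2)** The $N(d+1)$ functions $e^{x_k\cdot y/\epsilon}$ and $y_ie^{x_k\cdot y/\epsilon}$ are linearly independent in $L^2(\nu_1)$.

Condition (R2) is automatic when the support of $\nu_1$ has nonempty interior. Our main result is the following.

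**Theorem 2.3.** *Fix $d$, $m$, $\lambda$ and $\epsilon>0$. For either functional, the regular families form an open subset of $\mathcal P(\Omega')^m$, and each has a unique barycenter. Moreover:*

1. *For the entropic functional, the regular families are dense.*
2. *For the Sinkhorn functional, they are dense if $m>d$ or $\Omega\ne\Omega'$. In the remaining case, their closure contains every $\mathcal V$ for which the derivative at the barycenter has no minimizer on $\partial\Omega$.*

Smooth positive densities are weakly dense. Hence, in the cases where density is asserted, every family can be approximated by smooth positive densities whose barycenter is finitely supported and remains so under all small perturbations.

Some hypothesis is needed in part 2. If $m=1$ and $\Omega=\Omega'$, the Sinkhorn barycenter is $\nu_1$ and the derivative is constant, so no family is regular.

For the entropic functional with $\Omega=\Omega'$, the constraint on the barycenter is immaterial. Projecting mass onto $\Omega$ lowers the transport cost of a plan and does not increase its relative entropy.

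We outline the proof of density, taking $\epsilon=1$. The Sinkhorn optimality condition can be written as
$$L\alpha\ \ge\ \prod_j(L\beta_j)^{\lambda_j}\ \text{ on }\Omega,\qquad\text{with equality on }\operatorname{supp}\alpha,\tag{3}$$
where $\alpha$ and $\beta_j$ are reweightings of $\mu$ and $\nu_j$. We may choose the $\beta_j$ freely, solve (3) for $\alpha$, and then recover the references. We choose them to satisfy the following transversality condition, which is uniform at infinity.

**Definition 2.4.** Let $\beta_1,\dots,\beta_m\in\mathcal M_+(\Omega')$. For a face of $\Omega$ of dimension $d'\ge1$, including $\Omega$ itself, let $u_j(z)$, $z\in\mathbb C^{d'}$, be $L\beta_j$ as a function of the free coordinates of that face. Put
$$J_j(z)=e^{-R'\|\operatorname{Re}z\|_1}\big(u_j(z),\nabla u_j(z)\big)\in\mathbb C^{1+d'},$$
and denote its first entry by $J_j^0$. Let $\mathcal G$ be the set of $m$-tuples of vectors in $\mathbb C^{1+d'}$ in which the vectors with first entry zero are linearly independent. The $\beta_j$ are in *general position* if, for every such face, the closure of $\{(J_1(z),\dots,J_m(z)):z\in\mathbb C^{d'}\}$ lies in $\mathcal G$.

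**Proposition 2.5.**

1. *Tuples in general position are weakly dense in $\mathcal M_+(\Omega')^m$, and are open in total variation.*
2. *Let the $\beta_j$ be in general position, and let $\alpha\in\mathcal M_+(\Omega)$ satisfy $L\alpha\ge\prod_j(L\beta_j)^{\lambda_j}$ on $\Omega$. Suppose that $m>d$, or that $\operatorname{supp}\alpha$ lies in the interior of $\Omega'$. Then equality holds at only finitely many points of $\Omega$.*

Infinitely many points of equality would produce a complex analytic set of positive dimension along which the two sides are tangent. When $m>d$, tangency and general position force $1/L\alpha$ to decay exponentially in $|\operatorname{Re}z|$ on that set. The maximum principle makes this impossible. A final explicit perturbation of $\beta_1$ makes the atoms nondegenerate.

## 3 STABILITY AND SAMPLE COMPLEXITY FOR THE SYNTHESIS PROBLEM

Let $\mathcal V$ be regular for either functional, with an $N$-atom barycenter $\mu$. Let $\Theta$ be the set of $\theta=(p,x_1,\dots,x_N)$ such that $p$ is in the open simplex and each $x_k$ is in the open face of the $k$th atom of $\mu$. This is an open subset of an affine space. Write $\mu_\theta=\sum_kp_k\delta_{x_k}$ and $\mu=\mu_{\theta_0}$.

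Fix $s>d/2+1$ and let $\mathcal H=H^{-s}(\mathbb R^d)$. By Sobolev embedding, point masses are uniformly bounded in $\mathcal H$, and $\|\nu-\nu'\|_{\mathcal H}\le CW_1(\nu,\nu')$.

**Theorem 3.1.** *There are a ball $B\subset\mathcal H^m$ centered at $\mathcal V$ and a smooth map $\theta:B\to\Theta$, with bounded first and second derivatives, such that every $\mathcal V'\in B\cap\mathcal P(\Omega')^m$ is regular and has the $N$-atom measure $\mu_{\theta(\mathcal V')}$ as its only barycenter. In particular, for any two such families,*
$$W_1\big(\mu_{\theta(\mathcal V')},\mu_{\theta(\mathcal V'')}\big)\le C\sum_jW_1(\nu_j',\nu_j'').$$

Draw $n$ samples from each $\nu_j$, all independently. Let $\hat{\mathcal V}^n$ be the family of empirical measures, and let $\mu^n$ be any measurable choice of its barycenter.

**Theorem 3.2.** *Let $\mathcal V$ be regular and $1\le r<\infty$. There are $c,C>0$, independent of $n$, such that:*

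1. *With probability at least $1-Ce^{-cn}$, the empirical barycenter is unique and has exactly $N$ atoms, with parameter $\hat\theta_n\in\Theta$.*
2. *$\sqrt n(\hat\theta_n-\theta_0)$ converges in law to a centered Gaussian with positive definite covariance on the tangent space of $\Theta$.*
3. *$\mathbb E\,W_r(\mu^n,\mu)\le Cn^{-1/(2r)}$ and $\mathbb E\big(\mathcal F_{\mathcal V}(\mu^n)-\mathcal F_{\mathcal V}(\mu)\big)\le C/n$. If $N=1$, then $\mathbb E\,W_r(\mu^n,\mu)\le Cn^{-1/2}$.*
4. *If $N\ge2$, then $\mathbb E\,W_r(\mu^n,\mu)\ge cn^{-1/(2r)}$ for large $n$. The same lower bound holds for the worst-case risk of any estimator over any fixed neighborhood of $\mathcal V$.*

The exponents do not depend on $d$. The constants depend on $\mathcal V$, $\lambda$, $\epsilon$, $r$ and the cubes, and we claim no uniformity in these. By part 1, the theorem also covers minimization over measures with at most $n$ atoms, which is the estimator of Mallery et al. (2025).

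The next result shows that the case $N\ge2$ occurs.

**Proposition 3.3.** *Let $\Omega=\Omega'$. Every regular family for the Sinkhorn functional has $N\ge2$. If $dR^2>\epsilon$, a nonempty open set of regular families for the entropic functional has $N\ge2$.*

## 4 CONCLUSIONS AND OPEN PROBLEMS

We have shown that regularized barycenters are generically finite mixtures of point masses, and that their estimation is then a parametric problem. Three questions remain:

* (a) Are regular families dense for the Sinkhorn functional when $2\le m\le d$ and $\Omega=\Omega'$? In this case our proof does not cover contact with the boundary.
* (b) Does the Sinkhorn result extend to curved or unbounded domains?
* (c) How do $N$ and the constants of Theorem 3.2 depend on $\epsilon$?

## A BACKGROUND

Rescaling space by $\epsilon^{-1/2}$ reduces every statement to $\epsilon=1$. We assume this from now on and write $OT=OT_2^1$.

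### A.1 Background on Barycenter Functionals

**Proposition A.1** (Feydy et al., 2019, Propositions 1, 2 and 4, and Section 2.3). *For $\mu,\nu\in\mathcal P(\Omega')$, the system (1) has a continuous solution, unique up to $(f+c,g-c)$, and this solution maximizes the dual problem. The cost $OT$ is weakly continuous, convex in each argument, and differentiable with derivative $(f,g)$. The map $\mu\mapsto-\frac12OT(\mu,\mu)$ is strictly convex.*

It follows that barycenters exist, that (2) holds, and that
$$\mathcal F_{\mathcal V}(\mu')\ge\mathcal F_{\mathcal V}(\mu)+\int\delta\mathcal F_{\mathcal V}(\mu)\,d(\mu'-\mu).\tag{4}$$
Thus $\mu$ is a barycenter if and only if $\delta\mathcal F_{\mathcal V}(\mu)$ attains its minimum over $\Omega$ at every point of $\operatorname{supp}\mu$. In that case, (4) shows that every barycenter is supported on the minimizers of this same function.

**Lemma A.2.** *Suppose that the minimizers of $\varphi\in C^2(\Omega)$ are $x_1,\dots,x_N$, all nondegenerate. Let $\tilde\varphi$ be sufficiently close to $\varphi$ in $C^2$, and let $\tilde x_k$ be sufficiently close to $x_k$ in the same open face. Suppose that the free partial derivatives of $\tilde\varphi$ vanish at each $\tilde x_k$, and that the values $\tilde\varphi(\tilde x_k)$ are equal. Then the minimizers of $\tilde\varphi$ are exactly the $\tilde x_k$, and all are nondegenerate.*

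*Proof.* Choose disjoint small boxes $B_k\subset\Omega$, each a relative neighborhood of $x_k$, on which the free Hessian and the inward derivatives associated with $x_k$ are uniformly positive. Outside these boxes, $\varphi$ exceeds its minimum by a fixed amount. These properties persist for $\tilde\varphi$.

In $B_k$, moving the non-free coordinates onto the face strictly decreases $\tilde\varphi$. On the part of the face in $B_k$, the function $\tilde\varphi$ is strictly convex with critical point $\tilde x_k$. ∎

### A.2 Background on Analytic Sets

We use three standard facts about closed analytic subsets of $\mathbb C^{d'}$ (Chirka, 1989).

* Every non-isolated point lies on an irreducible component of positive dimension.
* The regular points of an irreducible set form a dense connected manifold. This remains true after removing a proper analytic subset.
* If $\Gamma$ is irreducible of positive dimension and $G$ is holomorphic near $\Gamma$, then the maximum of $|G|$ on $\Gamma\cap\{|z|\le t\}$ is attained on $\{|z|=t\}$.

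**Lemma A.3.** *Let $\Gamma\subseteq\mathbb C^{d'}$ be a closed irreducible analytic set of positive dimension, and let $G$ be holomorphic near $\Gamma$. If $|G(z)|\le Ce^{-\rho|\operatorname{Re}z|}$ on $\Gamma$ for some $\rho>0$, then $G=0$ on $\Gamma$.*

*Proof.* Put $G_t(z)=G(z)\exp(\rho\,z\cdot z/(2t))$. When $|z|=t$,
$$\operatorname{Re}(z\cdot z)=2|\operatorname{Re}z|^2-t^2\le2t|\operatorname{Re}z|-t^2.$$
Hence $|G_t|\le Ce^{-\rho t/2}$ on $\Gamma\cap\{|z|=t\}$, and therefore on $\Gamma\cap\{|z|\le t\}$. Fix $z\in\Gamma$ and let $t\to\infty$. Since $G_t(z)\to G(z)$, we obtain $G(z)=0$. ∎

## B PROOFS FOR SECTION 2

### B.1 Proof of Proposition 2.5, Part 1

The complement of $\mathcal G$ is the union, over nonempty $I\subseteq\{1,\dots,m\}$, of the closed sets
$$\mathcal B_I=\{J_j^0=0\text{ for all }j\in I,\ \text{and }(J_j)_{j\in I}\text{ is linearly dependent}\}.$$
So $\mathcal G$ is open. The vector $J_j(z)$ is linear in $\beta_j$ and is bounded by $C\|\beta_j\|_{TV}$, uniformly in $z$ and also for signed measures on $\Omega'$. The closure in Definition 2.4 is therefore compact, and general position is open in total variation.

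For density, let $\Lambda=\{-R'+2R'l/Q:0\le l\le Q\}$ for an integer $Q\ge1$. Any $\beta_j$ is a weak limit of measures on the grids $\Lambda^d$ as $Q\to\infty$. It suffices to show that, for fixed $Q$, the weight vectors failing general position lie in a proper algebraic subset of $(\mathbb C^{\Lambda^d})^m$. Such a subset is nowhere dense in the positive real orthant.

Fix a face of dimension $d'$. Then $u_j(z)=\sum_{y\in\Lambda^{d'}}b_{j,y}e^{z\cdot y}$, where $b_j$ is the image of the weight vector of $\beta_j$ under a surjective linear map. We may therefore work with $b=(b_1,\dots,b_m)\in\mathbb C^M$, where $M=m(Q+1)^{d'}$.

For $y_i=-R'+2R'l_i/Q$, we have
$$e^{z\cdot y-R'\|\operatorname{Re}z\|_1}=v_y:=\prod_i\sigma_i^{l_i}\tau_i^{Q-l_i},\qquad \sigma_i=e^{R'(z_i-|\operatorname{Re}z_i|)/Q},\quad\tau_i=e^{R'(-z_i-|\operatorname{Re}z_i|)/Q}.$$
Here $\max(|\sigma_i|,|\tau_i|)=1$. Hence every tuple in the closure in Definition 2.4 has the form
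$$J_j=\sum_yb_{j,y}v_y\,(1,y),\qquad\text{with }(\sigma_i,\tau_i)\ne(0,0)\text{ for all }i.$$
Membership in $\mathcal B_I$ depends only on $b$ and on the point $([\sigma_i:\tau_i])_i\in(\mathbb P^1)^{d'}$.

Partition $(\mathbb P^1)^{d'}$ according to whether each coordinate is $0$, is $\infty$, or lies in $\mathbb C^*$. On a piece of dimension $e$, we have $v_y\ne0$ exactly on an $e$-dimensional face of the grid. Thus $b_j\mapsto J_j$ maps onto a space of dimension $e+1$, in which $\{J^0=0\}$ has dimension $e$.

Fix a point of this piece. Requiring $J_j^0=0$ for $j\in I$ imposes $|I|$ independent linear conditions. Linear dependence of $|I|$ vectors in $\mathbb C^e$ has codimension $\max(e-|I|+1,0)$. So the set of $b$ giving a tuple in $\mathcal B_I$ has codimension
$$|I|+\max(e-|I|+1,0)\ge e+1.$$
The algebraic set of bad pairs (point, $b$) therefore has dimension at most $e+M-(e+1)=M-1$. Its projection lies in a proper algebraic subset of $\mathbb C^M$. There are finitely many faces, pieces and sets $I$, which completes the proof. ∎

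### B.2 Proof of Proposition 2.5, Part 2

Suppose that equality holds at infinitely many points. Infinitely many of them lie in one open face, of dimension $d'\ge1$. Regard $w=L\alpha$ and $u_j=L\beta_j$ as entire functions of the free coordinates of that face.

**Step 1: complexification.** Define
$$D=\Big\{w\prod_ju_j\ne0\Big\},\qquad Y=\Big\{\nabla w\prod_ju_j=w\sum_j\lambda_j\nabla u_j\prod_{l\ne j}u_l\Big\}.$$
Then $D\supset\mathbb R^{d'}$, and $Y$ is a closed analytic subset of $\mathbb C^{d'}$. The function
$$\psi=\log|w|-\sum_j\lambda_j\log|u_j|$$
is smooth on $D$. Locally it is the real part of a holomorphic function with gradient $\nabla w/w-\sum_j\lambda_j\nabla u_j/u_j$. Hence its differential vanishes on $Y\cap D$.

The points of equality in the open face minimize $\psi$ there, so they belong to $Y$. Let $z_0\in\mathbb R^{d'}$ be an accumulation point of them. Then $\psi(z_0)=0$, and $z_0$ lies on an irreducible component $\Gamma$ of $Y$ of positive dimension. The regular points of $\Gamma$ in $D$ form a connected manifold that is dense in $\Gamma$. Therefore $\psi=0$ on $\Gamma\cap D$.

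**Step 2: consequences of tangency.** Put $c_j=w/u_j$ and $J_w=e^{-R'\|\operatorname{Re}z\|_1}(w,\nabla w)$. On $\Gamma\cap D$,
$$\prod_j|c_j|^{\lambda_j}=1,\qquad J_w=\sum_j\lambda_jc_jJ_j,\qquad J_w^0=c_jJ_j^0\ \text{ for every }j.\tag{5}$$
If $\operatorname{supp}\alpha\subseteq[-R_0,R_0]^d$ with $R_0\le R'$, then
$$|J_w(z)|\le Ce^{-(R'-R_0)\|\operatorname{Re}z\|_1}.\tag{6}$$

Consider any sequence $z_n\in\Gamma\cap D$ with $J_w^0(z_n)\to0$. After passing to a subsequence, $J_j(z_n)\to J_j^*$ for every $j$. Let $I$ be the set of $j$ for which $J_j^*$ has first entry zero. By general position, $(J_j^*)_{j\in I}$ is linearly independent. In particular, $|I|\le d'$.

The last identity in (5) gives $c_j(z_n)\to0$ for $j\notin I$. The middle identity and linear independence then control the remaining coefficients:
$$\max_{j\notin I}|c_j(z_n)|=o(1),\qquad\max_{j\in I}|c_j(z_n)|\le C|J_w(z_n)|+o(1).\tag{7}$$

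**Step 3: the case $m>d$.** Here some index lies outside $I$. By (6) and (7), all the $c_j(z_n)$ are bounded and at least one tends to zero. This contradicts the first identity in (5).

So no such sequence exists, and $|J_w^0|\ge c>0$ on $\Gamma\cap D$. By density the same bound holds on $\Gamma$. Thus $1/w$ is holomorphic near $\Gamma$ and satisfies $|1/w|\le c^{-1}e^{-R'|\operatorname{Re}z|}$ on $\Gamma$. Lemma A.3 gives $1/w(z_0)=0$, a contradiction.

**Step 4: the case $R_0<R'$.** Suppose that $|\operatorname{Re}z_n|\to\infty$ along a sequence in $\Gamma\cap D$. Then $J_w(z_n)\to0$ by (6). By (7), all the $c_j(z_n)$ tend to zero along a subsequence, which contradicts (5).

Hence $\operatorname{Re}z$ is bounded on $\Gamma$. Lemma A.3 then applies to the constant function $1$, again a contradiction. ∎

### B.3 Recovering References from Potentials

For $\mu\in\mathcal P(\Omega)$ and $\beta\in\mathcal M_+(\Omega')$, define
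$$\nu[\mu,\beta]=L(\mu/L\beta)\,\beta.$$
This is a probability measure by Fubini's theorem, and it is unchanged when $\beta$ is multiplied by a positive constant. It is jointly weakly continuous in $(\mu,\beta)$, because weak convergence on a cube implies locally uniform convergence of Laplace transforms.

Substitution in (1) shows that the potentials from $\mu$ to $\nu[\mu,\beta]$ are
$$f=\tfrac12|x|^2-\log L\beta,\qquad g=\tfrac12|y|^2-\log L(\mu/L\beta).$$
Conversely, any $\nu\in\mathcal P(\Omega')$ equals $\nu[\mu,\beta]$ for $\beta=e^{g_{\mu\to\nu}-|y|^2/2}\nu$.

When $\nu=\mu$, uniqueness in (1) allows us to take $f=g$. Then $\alpha=e^{f-|x|^2/2}\mu$ satisfies $\mu=(L\alpha)\alpha$. This is the change of variables of Feydy et al. (2019), up to a Gaussian factor. Conversely, if $\mu=(L\alpha)\alpha$ is a probability measure, then $f_{\mu\to\mu}=\frac12|x|^2-\log L\alpha$.

By (2), the derivative at $\mu$ for the family $(\nu[\mu,\beta_j])_j$ is
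$$\varphi=\log w-\sum_j\lambda_j\log L\beta_j,\qquad w=\begin{cases}e^{|x|^2/2}&\text{(entropic case)},\\L\alpha&\text{(Sinkhorn case)}.\end{cases}\tag{8}$$
Call $(\mu,\beta_1,\dots,\beta_m)$ *certified* if $\varphi\ge0$ on $\Omega$ and $\varphi=0$ on $\operatorname{supp}\mu$. In that case $\mu$ is a barycenter of the *associated family* $(\nu[\mu,\beta_j])_j$. Every family and each of its barycenters arise in this way, since rescaling $\beta_1$ normalizes $\min_\Omega\varphi$ to zero.

**Lemma B.1.** *Let $(\mu,\beta_1,\dots,\beta_m)$ be certified. Suppose that $\mu$ has finite support and that $\beta_1\ge c\,\mathrm{Leb}$ on $\Omega'$ for some $c>0$. Then the associated family is a limit of regular families.*

*Proof.* Let $x_1,\dots,x_N$ be the atoms of $\mu$. Define
$$P_k(x)=\sum_{i:\,|x_{k,i}|<R}(x_i-x_{k,i})^2+\sum_{i:\,|x_{k,i}|=R}(R^2-x_{k,i}x_i),\qquad P=\prod_kP_k.$$
The polynomial $P$ is nonnegative on $\Omega$. Its zeros there are exactly the $x_k$, and they are nondegenerate minimizers. These properties survive multiplication by a smooth positive function.

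Let $\zeta\ge0$ be a nonzero smooth function supported in the interior of $\Omega'$. For small $t>0$,
$$\beta_1^t=\beta_1-t\,\big(P(-\nabla)\zeta\big)\,\mathrm{Leb}\ \ge\ \tfrac c2\,\mathrm{Leb}\quad\text{on }\Omega'.$$
Integration by parts gives $L\beta_1^t=L\beta_1-tP\,L\zeta$. Replacing $\beta_1$ by $\beta_1^t$ while keeping $\mu$ fixed changes (8) to
$$\varphi^t=\varphi-\lambda_1\log\Big(1-tP\frac{L\zeta}{L\beta_1}\Big).$$
The added term is $P$ times a smooth positive function. Since $\varphi\ge0$ and $\varphi(x_k)=0$, the function $\varphi^t$ satisfies (R1). Condition (R2) holds because $\nu[\mu,\beta_1^t]$ has full support. Now let $t\to0$. ∎

**Lemma B.2.** *For every continuous $U>0$ on $\Omega$, there is a unique $\alpha\in\mathcal M_+(\Omega)$ such that $L\alpha\ge U$ on $\Omega$, with equality on $\operatorname{supp}\alpha$. If $U_n\to U$ uniformly, the corresponding measures converge weakly.*

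*Proof.* On finite nonnegative measures on $\Omega$, consider
$$E_U(\alpha)=\tfrac12\int L\alpha\,d\alpha-\int U\,d\alpha.$$
This functional is weakly continuous, and
$$E_U(\alpha)\ge\tfrac12e^{-dR^2}\alpha(\Omega)^2-\|U\|_\infty\alpha(\Omega).$$
Hence a minimizer exists, with mass at most $2e^{dR^2}\|U\|_\infty$.

The functional is strictly convex, because every nonzero signed measure $\gamma$ on $\Omega$ satisfies
$$\int L\gamma\,d\gamma=\sum_{a\in\mathbb N^d}\frac1{a!}\Big(\int x^a\,d\gamma\Big)^2>0.$$
Its necessary and sufficient optimality condition is the one in the statement. This condition excludes $\alpha=0$, since $U>0$.

Finally, the minimizers of $E_{U_n}$ have bounded mass, and each of their weak limit points minimizes $E_U$. ∎

### B.4 Proof of Theorem 2.3

Openness and uniqueness follow from Theorem 3.1, whose proof in Appendix C.1 does not use density. It remains to approximate a given family $\mathcal V$ by families satisfying the hypotheses of Lemma B.1.

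**Entropic case.** After an arbitrarily small perturbation, we may assume that $\nu_1$ dominates a positive multiple of Lebesgue measure on $\Omega'$. Choose a certified tuple $(\mu,\beta_1,\dots,\beta_m)$ for $\mathcal V$. Then $\beta_1$ also dominates such a multiple.

Take finitely supported probability measures $\mu_n\to\mu$ with $\operatorname{supp}\mu_n\subseteq\operatorname{supp}\mu$. In the entropic case, (8) depends only on the $\beta_j$. Hence $(\mu_n,\beta_1,\dots,\beta_m)$ is certified. The associated families converge to $\mathcal V$, and Lemma B.1 applies to each of them.

**Sinkhorn case.** Choose a certified tuple for $\mathcal V$, with $\mu=(L\alpha)\alpha$. By Proposition 2.5(1), there are tuples $(\beta_j^n)_j\to(\beta_j)_j$ in general position. By openness in total variation, we may add a small positive multiple of Lebesgue measure to $\beta_1^n$ while preserving both general position and convergence.

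Let $\alpha_n$ be given by Lemma B.2 for $U_n=\prod_j(L\beta_j^n)^{\lambda_j}$. That lemma gives $\alpha_n\to\alpha$. Multiply $\alpha_n$ and all the $\beta_j^n$ by $(\int L\alpha_n\,d\alpha_n)^{-1/2}$. This factor tends to one, and it preserves (3) and general position.

Now $\mu_n=(L\alpha_n)\alpha_n$ is a probability measure, and $(\mu_n,\beta_1^n,\dots,\beta_m^n)$ is certified. The associated families converge to $\mathcal V$.

If $m>d$ or $\Omega\ne\Omega'$, Proposition 2.5(2) shows that $\mu_n$ has finite support. In the remaining case of the theorem, $\varphi>0$ on $\partial\Omega$. The functions (8) converge uniformly, so $\operatorname{supp}\alpha_n$ avoids $\partial\Omega$ for large $n$, and Proposition 2.5(2) applies again. Lemma B.1 completes the proof. ∎

## C PROOFS FOR SECTION 3

### C.1 Proof of Theorem 3.1

**Step 1: a smooth finite-dimensional objective.** For $a\in A=\{a\in\mathbb R^N:\sum_ka_k=0\}$, put
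$$\ell(\theta,a,y)=\sum_kp_k(a_k-\log p_k)-\log\sum_ke^{a_k-|x_k-y|^2/2},\qquad q_k(y)=\frac{e^{a_k-|x_k-y|^2/2}}{\sum_le^{a_l-|x_l-y|^2/2}}.$$
Eliminating $g$ from the dual problem and setting $a_k=f(x_k)+\log p_k$ gives
$$OT(\mu_\theta,\nu)=\max_{a\in A}\int\ell(\theta,a,y)\,d\nu(y).\tag{9}$$
The maximizer is characterized by $p=\int q\,d\nu$. The Hessian in $a$ is $-\int(\operatorname{diag}q-qq^\top)\,d\nu$, which is negative definite on $A$.

Multiply $\ell$ by a smooth compactly supported function of $y$ equal to one near $\Omega'$. The integral in (9) then defines a smooth function of $(\theta,a,\nu)\in\Theta\times A\times\mathcal H$. By the implicit function theorem, its critical point $a(\theta,\nu)$ and its critical value are smooth near each $(\theta_0,\nu_j)$. For probability measures on $\Omega'$, concavity identifies these with the maximizer and the maximum in (9). The same argument shows that $OT(\mu_\theta,\mu_{\theta'})$ is smooth in $(\theta,\theta')$.

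We obtain a smooth function $\Phi(\theta,\mathcal V')$ near $(\theta_0,\mathcal V)$. For probability measures, it equals $\mathcal F_{\mathcal V'}(\mu_\theta)$ up to a term independent of $\theta$.

The formula
$$f_{\mu_\theta\to\nu}(x)=-\log\int\frac{e^{-|x-y|^2/2}}{\sum_ke^{a_k(\theta,\nu)-|x_k-y|^2/2}}\,d\nu(y)$$
shows that $\varphi_{\theta,\mathcal V'}=\delta\mathcal F_{\mathcal V'}(\mu_\theta)$ depends continuously on $(\theta,\mathcal V')$ in $C^2(\Omega)$. Differentiate (9) at its maximizer, using symmetry for the self-transport term. For a tangent vector $\dot\theta=(\dot p,\dot x)$, this gives
$$\partial_\theta\Phi[\dot\theta]=\sum_k\dot p_k\,\varphi_{\theta,\mathcal V'}(x_k)+\sum_kp_k\nabla\varphi_{\theta,\mathcal V'}(x_k)\cdot\dot x_k.\tag{10}$$

**Step 2: the Hessian at $(\theta_0,\mathcal V)$ is positive definite.** Normalize $\varphi=\varphi_{\theta_0,\mathcal V}$ to have minimum zero. By (4),
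$$\Phi(\theta,\mathcal V)-\Phi(\theta_0,\mathcal V)\ge\sum_kp_k\varphi(x_k).$$
Both sides vanish to first order at $\theta_0$. Hence the Hessian in direction $\dot\theta$ is at least $\sum_kp_k\dot x_k^\top\nabla^2\varphi(x_k)\dot x_k$. By (R1), this is positive unless $\dot x=0$.

Suppose that $\dot x=0$ and $\dot p\ne0$. Every term of $\Phi$ is convex in $p$ by Proposition A.1, so it suffices to treat $OT(\mu_\theta,\nu_1)$. Put $K=\operatorname{diag}p-\int qq^\top d\nu_1$. By (9), the second derivative of this term is
$$\max_{b\in A}\big(2\dot p\cdot b-b^\top Kb\big)-\sum_k\frac{\dot p_k^2}{p_k}.$$
The expression being maximized is invariant under adding a constant to all entries of $b$. We may therefore test it with $b_k=\dot p_k/p_k$. This gives the lower bound
$$\int\Big(\sum_k\frac{\dot p_k}{p_k}q_k(y)\Big)^2d\nu_1(y).$$
Each $q_k$ is a positive multiple of $e^{x_k\cdot y}$ divided by a common positive function. The bound is therefore positive by (R2).

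**Step 3: uniqueness.** By (4) and (R1), every barycenter of $\mathcal V$ is supported on $\{x_1,\dots,x_N\}$. The objective is convex in the weights and has positive definite Hessian at the minimizer $p$. So every regular family has a unique barycenter.

**Step 4: perturbation.** The implicit function theorem gives a smooth solution $\theta(\mathcal V')$ of $\partial_\theta\Phi=0$ on a ball $B$ around $\mathcal V$. After shrinking $B$, its first and second derivatives are bounded.

Let $\mathcal V'\in B\cap\mathcal P(\Omega')^m$. By (10), the derivative of $\mathcal F_{\mathcal V'}$ at $\mu_{\theta(\mathcal V')}$ takes equal values at the atoms, and its free partial derivatives vanish there. For $B$ small enough, Lemma A.2 shows that these atoms are exactly its minimizers and are nondegenerate. Thus $\mu_{\theta(\mathcal V')}$ is a barycenter satisfying (R1).

Condition (R2) persists because the corresponding Gram matrix is continuous in $(\theta,\nu_1')$. So $\mathcal V'$ is regular, and Step 3 gives uniqueness.

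Finally, for $\theta,\theta'$ near $\theta_0$,
$$c\|p-p'\|_1\le W_r^r(\mu_\theta,\mu_{\theta'})\le C|\theta-\theta'|.\tag{11}$$
For the upper bound, match mass $\min(p_k,p_k')$ between corresponding atoms and transport the rest arbitrarily. For the lower bound, mass at least $\frac12\|p-p'\|_1$ must move between atoms with different indices, and these are uniformly separated. Taking $r=1$ proves the Lipschitz estimate. ∎

### C.2 Proof of Theorem 3.2

**Part 1.** Independence gives $\mathbb E\|\hat\nu_j^n-\nu_j\|_{\mathcal H}^2\le C/n$. Changing one sample changes this norm by at most $C/n$. By the bounded differences inequality, the event $E_n=\{\hat{\mathcal V}^n\in B\}$ has probability at least $1-Ce^{-cn}$. On $E_n$, apply Theorem 3.1 and set $\hat\theta_n=\theta(\hat{\mathcal V}^n)$. Off $E_n$, set $\hat\theta_n=\theta_0$.

**Part 2.** Let $H$ be the Hessian from Step 2 of Appendix C.1. Define
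$$s_j(y)=\nabla_\theta\big[\ell(\theta,a(\theta,\nu_j),y)\big]_{\theta=\theta_0},\qquad h_j=-\lambda_jH^{-1}s_j.$$
The derivative of the critical value in (9) with respect to $\nu$ is $\ell(\theta,a(\theta,\nu),\cdot)$. Implicit differentiation and Taylor's theorem therefore give, for $\mathcal V'\in B\cap\mathcal P(\Omega')^m$,
$$\theta(\mathcal V')-\theta_0=\sum_j\int h_j\,d(\nu_j'-\nu_j)+O\Big(\sum_j\|\nu_j'-\nu_j\|_{\mathcal H}^2\Big).\tag{12}$$
The $h_j$ are bounded on $\Omega'$. The ordinary central limit theorem now gives a Gaussian limit with covariance $\sum_j\operatorname{Cov}_{\nu_j}(h_j)$.

We claim that $\operatorname{Cov}_{\nu_1}(s_1)$ is positive definite. For a tangent vector $\dot\theta$, let $\dot a\in A$ be the induced variation of $a(\theta,\nu_1)$. Then
$$s_1(y)\cdot\dot\theta=\text{constant}+\sum_kq_k(y)\big((x_k-y)\cdot\dot x_k-\dot a_k\big).$$
Suppose this is constant $\nu_1$-almost everywhere. Since $\sum_kq_k=1$, condition (R2) implies that $\dot x=0$ and that all the $\dot a_k$ are equal. Hence $\dot a=0$. Differentiating $p=\int q\,d\nu_1$ then gives $\dot p=0$. This proves the claim, so the limiting covariance is positive definite.

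**Part 3.** Since $\theta(\cdot)$ is Lipschitz on $B$, we have $\mathbb E|\hat\theta_n-\theta_0|^2\le C/n$. The bound on $W_r$ follows from (11) and Jensen's inequality. If $N=1$, then $W_r(\mu^n,\mu)=|\hat\theta_n-\theta_0|$ on $E_n$.

Since $\partial_\theta\Phi(\theta_0,\mathcal V)=0$, the excess objective on $E_n$ is at most $C|\hat\theta_n-\theta_0|^2$. All these losses are bounded, so the complement of $E_n$ contributes at most $Ce^{-cn}$.

**Part 4.** Let $N\ge2$. By Part 2, the weight component of $\hat\theta_n-\theta_0$ has norm at least $n^{-1/2}$ with probability bounded away from zero for large $n$. The first claim follows from (11).

For the second claim, let $\xi$ be the $p_1$-component of $h_1$, centered under $\nu_1$. It is bounded, and it has variance $v>0$ by Part 2. Let $\mathcal V_n$ be obtained from $\mathcal V$ by replacing $\nu_1$ with $(1+n^{-1/2}\xi)\nu_1$. For large $n$, this is a family of probability measures in the given neighborhood.

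By (12), the first weights of the two barycenters differ by $vn^{-1/2}+O(1/n)$. By (11), their $W_r$ distance $\Delta_n$ is at least $cn^{-1/(2r)}$. The relative entropy between the two sampling laws is at most $n$ times the chi-squared divergence for one sample, hence at most $v$. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) shows that every estimator has risk at least $\Delta_ne^{-v}/8$ under one of the two families. ∎

### C.3 Proof of Proposition 3.3

Suppose that a regular Sinkhorn family has barycenter $\delta_{x_1}$. Up to a constant, (8) reads
$$\varphi(x)=x_1\cdot x-\sum_j\lambda_j\log L\beta_j(x).$$
This function is concave, so (R1) forces $x_1$ to be a vertex. But $\partial_i\log L\beta_j\in[-R,R]$, so every inward derivative of $\varphi$ at that vertex is nonpositive. This contradicts (R1).

For the entropic functional, let $v$ be a vertex of $\Omega$, so that $|v|^2=dR^2>1$. Take $\nu_j=\frac12(\delta_v+\delta_{-v})$ for all $j$. The unique best point mass is $\delta_0$. Up to a constant, the derivative at $\delta_0$ is
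$$\tfrac12|x|^2-\log\cosh(v\cdot x).$$
Its Hessian at the origin is $I-vv^\top$, which is not positive semidefinite. So this family has no point-mass barycenter.

By compactness and continuity, the families that have a point-mass barycenter form a closed set. Its complement is open and nonempty. By Theorem 2.3, that complement contains a nonempty open set of regular families, all with $N\ge2$. ∎
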